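# The Round Complexity of Locally Private Hypothesis Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider hypothesis selection under $\varepsilon$-local differential privacy. Each user holds one sample from an unknown distribution $p$, and a server must choose one of $k$ known distributions whose total variation distance to $p$ is optimal up to a constant factor and an additive error $\alpha$. The optimal number of users is $\Theta(k/(\alpha^2\varepsilon^2))$, but the protocol known to attain it takes order $\log\log k$ rounds. We prove that the number of rounds needed is $\log^*k$, up to an additive constant. In $r$ rounds, the sample complexity exceeds the optimum by a factor of order at least the $r$-th iterated logarithm of $k$, and our protocol matches this bound with one more round. In particular, two rounds suffice for $O(k\log k)$ users. When $p$ is one of the hypotheses, our bounds match for every $r$. For a single round, we lower the best known exponent of $k$ from $3/2$ to any constant above $1$.

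## 1 Motivation and High-Level Overview

Many procedures for learning a distribution end by choosing among finitely many candidate models. When the data sit on personal devices, this choice may have to be made under local differential privacy, where users randomize their reports before sending them. The server then has two costs: how many users it recruits, and how often it must wait for answers before asking new questions.

Let $q_1,\dots,q_k$, with $k\ge2$, be known distributions on a finite set $\mathcal X$. Users $u=1,\dots,n$ hold independent samples $X_u\sim p$. Let $Z_0$ be the public randomness, and let $Z_t$ consist of $Z_0$ and all messages of the first $t$ rounds. In round $t$, users simultaneously send messages, possibly empty, from a countable set. Each message is drawn from a law that depends on the sender's sample and on $Z_{t-1}$. Private memory adds no power, since it can be resampled given the sample and the transcript.

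An $r$-round protocol outputs a function of $Z_r$. It is *$\varepsilon$-locally private* if, for every value of $Z_0$, changing one sample changes the probability of each transcript by a factor at most $e^\varepsilon$. Throughout, $\varepsilon,\alpha\in(0,1]$ and $\delta\in(0,1/3]$.

**Objective: hypothesis selection.** Write $d$ for total variation distance and $\mathrm{OPT}=\min_i d(p,q_i)$, attained at $i^*$. A protocol has *factor* $C$ if, for every $p$, its output $\hat\imath$ satisfies
$$d(p,q_{\hat\imath})\le C\cdot\mathrm{OPT}+\alpha$$
with probability at least $1-\delta$. The *realizable* case is $\mathrm{OPT}=0$.

Set $\lg x=\max\{1,\log_2x\}$, $L_0(x)=x$ and $L_r(x)=\lg L_{r-1}(x)$. Let $\log^*x$ be the least $r$ with $L_r(x)\le1$. In this overview, $\delta=1/3$ and users are counted in units of $1/(\alpha^2\varepsilon^2)$.

**State-of-the-art.** Gopi et al. (2020) proved that $\Omega(k)$ users are necessary. They reduced the problem to finding a maximum from pairwise comparisons, and obtained $\tilde O(k^{1+1/(2^r-1)})$ users in $r$ rounds. This becomes nearly linear after $\log\log k$ rounds, and they showed that the exponent is essentially optimal in their comparison model. Pour, Ashtiani and Asoodeh (2024) reached $O(k)$ users with factor $9$, again in $\Theta(\log\log k)$ rounds.

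For one round, Kamath, Pour, Regehr and Woodruff (2025) obtained $\tilde O(k^{3/2})$ users with factor $13$, while $\Omega(k\log k)$ are necessary (Ullman, 2018; Gopi et al., 2020). To our knowledge, no lower bound beyond $\Omega(k)$ was known for two or more rounds. The interaction needed for sample optimality could thus lie anywhere between $2$ and order $\log\log k$.

> **Open Problem.** How many rounds does sample-optimal locally private hypothesis selection require, and how many more users are needed when fewer rounds are available?

**Contributions.** We (i) give protocols that overcome the $\log\log k$ barrier of the comparison model, (ii) prove a lower bound for every number of rounds, and (iii) deduce that the answer to the first question is $\log^*k\pm O(1)$.

| Setting | Factor | Users sufficient | Users necessary |
|---|---|---|---|
| $r\ge2$ rounds | $100$ | $O(kL_{r-1}(k))$ | $\Omega(kL_r(k))$ |
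| $r\ge2$ rounds | $O(\log k)$ | $O(kL_r(k))$ | $\Omega(kL_r(k))$ |
| $r\ge1$ rounds, realizable | not applicable | $O(kL_r(k))$ | $\Omega(kL_r(k))$ |
| One round, any integer $s\ge1$ | $4s-1$ | $O(s^2k^{1+1/s}\log k)$ | $\Omega(k\log k)$ |

**Emblematic regimes.**

- *One round.* Taking $s=3$ gives $\tilde O(k^{4/3})$ users with factor $11$. This improves both the exponent and the factor of Kamath et al. (2025).
- *Two rounds.* A constant factor costs $O(k\log k)$ users, against $\tilde O(k^{4/3})$ in Gopi et al. (2020). The realizable case costs $\Theta(k\log\log k)$.
- *Optimal sample size.* With $\log^*k+1$ rounds, $O(k)$ users suffice. Only a bounded number of these rounds can be saved.

**Technical Innovations.** A comparison of $q_i$ and $q_j$ measures the mass that $p$ gives to a set, and that number constrains every other hypothesis too. Our main lemma shows that a few shared sets, together with *one* further set per hypothesis, eliminate all but a small fraction of the candidates. The best hypothesis therefore depends on few noisy measurements, and shrinking the list by a factor $b$ costs order $\log b$ users per candidate. A girth argument then sparsifies the final comparisons. The lower bound shows that one round can at most exponentiate the likelihood ratio of the true hypothesis.

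**Organization.** Section 2 gives the protocols, Section 3 the lower bounds, and Section 4 the remaining questions. Related work is in Appendix A and the proofs are in Appendices B–D.

## 2 Upper Bounds: Algorithm and Guarantees

The *Scheffé set* $S_{ij}=\{x:q_i(x)>q_j(x)\}$ satisfies $q_i(S_{ij})-q_j(S_{ij})=d(q_i,q_j)$. For a family $\mathcal G$ of sets, write
$$d_{\mathcal G}(q,q')=\max_{S\in\mathcal G}|q(S)-q'(S)|,$$
with $d_\emptyset=0$. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants only.

To *query* a set $S$ with accuracy $\tau\le1$ and risk $\beta$, we ask
$$\left\lceil\frac{5\ln(2/\beta)}{\varepsilon^2\tau^2}\right\rceil\tag{1}$$
fresh users for the bit $\mathbf 1\{X_u\in S\}$, flipped with probability $1/(1+e^\varepsilon)$ (Warner, 1965). The debiased reports lie in an interval of length $\coth(\varepsilon/2)\le3/\varepsilon$. By Hoeffding's inequality, their mean $\hat p(S)$ is *accurate*, meaning $|\hat p(S)-p(S)|\le\tau$, with probability at least $1-\beta$. In all our protocols each user sends at most one bit, flipped in this way, so privacy is immediate.

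**Subroutines.** We use two constructions that need no data. The first drives the elimination.

**Lemma 2.1.** *Let $A\subseteq[k]$ be nonempty, $m\ge1$ and $\eta>0$. There exist a family $\mathcal G$ of at most $m^2$ Scheffé sets, a partition of $A$ into light and heavy indices, and one Scheffé set $S_j$ for each light $j$, such that:*

*(a) for every light $j$, the set $N_j=\{u\in A:d_{\mathcal G\cup\{S_j\}}(q_u,q_j)\le\eta\}$ has at most $|A|/m$ elements;*

*(b) if $i,j$ are heavy and $d_{\mathcal G}(q_i,q_j)\le\eta$, then $d(q_i,q_j)\le5\eta$.*

The second is used in the last round.

**Lemma 2.2.** *For $A\subseteq[k]$ and an integer $s\ge1$, there is a family $\mathcal G$ of at most $2|A|^{1+1/s}$ Scheffé sets such that $d(q_i,q_j)\le(2s-1)\,d_{\mathcal G}(q_i,q_j)$ for all $i,j\in A$.*

Algorithm 1 performs one round of elimination, given a guess $R$ for an upper bound on $\mathrm{OPT}$.

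> **Algorithm 1: Screen$(A,b,R)$**
>
> 1. If $A$ is empty, return it. Otherwise apply Lemma 2.1 with $m=b^2$ and $\eta=2.2R$.
> 2. Call $u\in A$ *popular* if $u\in N_j$ for more than $|A|/b$ light indices $j$.
> 3. Query every set of $\mathcal G$ and every $S_j$, with accuracy $R/10$ and risk $b^{-5}$.
> 4. Say that $j$ *passes* if $|\hat p(S)-q_j(S)|\le1.1R$ for all $S\in\mathcal G$, and also for $S=S_j$ when $j$ is light.
> 5. Let $A'$ be the set of popular indices. If at most $2|A|/b$ light indices pass, add them to $A'$.
> 6. Return $A'$. If some heavy index passes, also return one such index as a *representative*.

Algorithm 2 screens with rapidly growing $b$ and then decides among the survivors. Set
$$H=s^2k^{1/s}\lg k.$$

> **Algorithm 2: Select$(r,s,R)$**
>
> 1. Replace $r$ by $\min\{r,1+\log^*H\}$. Put $h_t=L_{r-1-t}(H)$ for $0\le t\le r-1$.
> 2. Start from $A_1=[k]$ and $W=\emptyset$. For $t=1,\dots,r-1$, obtain $A_{t+1}$ from Screen$(A_t,30h_t^2,R)$, and add the representative, if any, to $W$.
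> 3. Let $\mathcal F$ consist of the family of Lemma 2.2 for $(A_r,s)$ and all $S_{cj}$ with $c\in W$ and $j\in A_r\cup W$.
> 4. Query every set of $\mathcal F$ with accuracy $R/(4s)$ and risk $1/(10k^2)$.
> 5. Return a minimizer of $d_{\mathcal F}(q_i,\hat p)$ over $A_r\cup W$, or any index if this set is empty.

**From a guessed radius to an unknown one.** Let $R_\ell=(6/5)^\ell\alpha/83$ for $0\le\ell\le\bar\ell$, where $\bar\ell$ is the first index with $R_{\bar\ell}\ge1/83$. At each scale $\ell$, run $\lceil6\ln(2^{\ell+1}/\delta)\rceil$ independent copies of Select$(r,s,R_\ell)$. All copies at all scales run in parallel.

Call $i\in[k]$ *compatible* with scale $\ell$ if $q_i$ is within $42R_\ell$ of more than half of the outputs at that scale. Let $\ell(i)$ be the least $\ell\le\bar\ell+1$ such that $i$ is compatible with all scales from $\ell$ to $\bar\ell$. The final output minimizes $\ell(i)$.

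**Theorem 2.3.** *Let $r\ge2$, and let $s$ be an integer with $10\le s\le10+\lg k$. The protocol above is $\varepsilon$-locally private, takes at most $r$ rounds, has factor $10s$, and uses*
$$O\!\left(\frac{k\,L_{r-1}(H)\log(1/\delta)}{\alpha^2\varepsilon^2}\right)$$
*users. Moreover, $L_{r-1}(H)\lesssim L_{r-1}(k)$ for $s=10$, and $L_{r-1}(H)\lesssim L_r(k)$ for $s=10+\lfloor\lg k\rfloor$.*

**Theorem 2.4.** *There are one-round $\varepsilon$-locally private protocols with the following guarantees.*

*(a) For every integer $s\ge1$: factor $4s-1$ with $O(s^2k^{1+1/s}\log(k/\delta)/(\alpha^2\varepsilon^2))$ users.*

*(b) In the realizable case: error at most $\alpha$, with probability at least $1-\delta$, with $O(k\log(k/\delta)/(\alpha^2\varepsilon^2))$ users.*

**Remark.** No bound depends on $|\mathcal X|$. Given the numbers $q_u(S_{ij})$, the families in Lemmas 2.1 and 2.2 are computed in time polynomial in $k$.

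**Guarantees: intuition.** If a light index $j$ passes on accurate estimates, then $i^*\in N_j$. The sets $N_j$ are small, so few indices belong to many of them, and we keep those popular indices regardless of the data. If $i^*$ is not popular, few light indices pass and we can keep them all. Heavy indices that pass are close to one another, so one can stand for the rest. Representatives are never screened again, which prevents the factor from growing with $r$.

## 3 Lower Bounds for Every Number of Rounds

The next bound holds even if users speak in several rounds and the output is an arbitrary distribution.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. For every $k\ge2$ and $\alpha\le1/10$, there exist $q_1,\dots,q_k$ such that, for every $r\ge1$, any $r$-round $\varepsilon$-locally private protocol that achieves error at most $\alpha$ with probability at least $2/3$ for all $p\in\{q_1,\dots,q_k\}$ has*
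$$n\ge c\,\frac{k\,L_r(k)}{\alpha^2\varepsilon^2}.$$

**Corollary 3.2.** *Let $\alpha\le1/10$ and $\delta=1/3$, and consider the worst case over the hypotheses.*

*(a) Factor $100$ is achievable with $O(k/(\alpha^2\varepsilon^2))$ users in $\log^*k+1$ rounds. Whatever its factor, a protocol with at most $Mk/(\alpha^2\varepsilon^2)$ users needs at least $\log^*k-\log^*(M/c)$ rounds.*

*(b) For every $r\ge1$, the realizable problem has $r$-round sample complexity $\Theta(kL_r(k)/(\alpha^2\varepsilon^2))$.*

We also show that the exponent $1+\Theta(1/s)$ in Lemma 2.2 is the right one. Selecting Scheffé sets more carefully therefore cannot make that lemma nearly linear at constant distortion.

**Proposition 3.3.** *For every integer $s\ge1$, there are arbitrarily large $k$ and distributions $q_1,\dots,q_k$ such that any family $\mathcal G$ of Scheffé sets with $d\le(2s-1)d_{\mathcal G}$ on all pairs has $|\mathcal G|\ge\frac12k^{1+1/(202s)}$.*

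**Proof Sketch of Theorem 3.1.** Hypothesis $i$ biases the $i$-th coordinate of a uniform sign vector. Privacy limits the total information that a user gives about all coordinates, so a typical coordinate receives an amount $B\asymp n\alpha^2\varepsilon^2/k$ under the uniform law. If the likelihood ratio of the true coordinate is currently at most $\Lambda$, a change of measure shows that the next round directs only about $B\Lambda$ to it. Its likelihood ratio then grows by a factor of about $e^{B\Lambda}$ at most. Identification requires a ratio of order $k$.

## 4 Discussion

We have determined the round complexity of sample-optimal locally private hypothesis selection up to an additive constant. We have also determined the whole trade-off between rounds and users in the realizable case and, for $r\ge2$, when a logarithmic factor is allowed.

Two questions remain. For a constant factor, our bounds differ by one round, and we do not know whether one round suffices for $\tilde O(k)$ users. Also, our factor $100$, which we did not optimize, is larger than the factor $9$ of Pour et al. (2024). We do not determine the smallest factor attainable in $\log^*k+O(1)$ rounds.

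## A Comparison to Related Frameworks

**Hypothesis selection.** Minimum distance estimation over Scheffé sets goes back to Yatracos (1985); see Devroye and Lugosi (2001). Kamath et al. (2025) observed that a subfamily which approximately preserves distances suffices, and built one by studying triples of hypotheses. Lemma 2.2 replaces their construction by a variant of the greedy spanner of Althöfer et al. (1993), with the pairs scanned in the opposite order. The idea of avoiding a union bound over all queries is due to Pour et al. (2024). For the realizable case in one round, Gopi et al. (2020) obtained $\tilde O(k/(\alpha^4\varepsilon^2))$ users. The recent work of Zou (2026), Kale et al. (2026) and Aamand et al. (2026) addresses a different resource, the running time of selection without privacy.

**Limited adaptivity.** Agarwal et al. (2017) showed that iterated logarithms govern the search for the most biased coins in few rounds, and our schedule $(h_t)$ follows theirs. A coin comes with a statistic of its own, whereas a general hypothesis does not. Lemma 2.1 supplies one.

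**Other tools.** Our rule for an unknown radius combines Lepski's (1991) method with the metric median of Nemirovski and Yudin (1983). The hard family in Theorem 3.1 is the usual one for private selection (Ullman, 2018; Duchi and Rogers, 2019), and the bound (4) below is standard. Theorem 2.4(b) uses the hemisphere randomization of Duchi et al. (2018).

## B Intermediate Results: Small Families of Scheffé Sets

### B.1 Proof of Lemma 2.1

Let $a=|A|$, and let $\mathcal S$ be the family of all $S_{ij}$ with $i,j\in A$. Start with $\mathcal G=\emptyset$. Call $(u,v)\in A^2$ *open* if $d_{\mathcal G}(q_u,q_v)\le3\eta$.

As long as some $S\in\mathcal S$ satisfies $|q_u(S)-q_v(S)|>3\eta$ for more than $(a/m)^2$ open pairs, add it to $\mathcal G$. Those pairs are never open again. There are $a^2$ pairs, so the process stops with $|\mathcal G|\le m^2$.

For the final family, define
$$N(j,S)=\{u\in A:d_{\mathcal G\cup\{S\}}(q_u,q_j)\le\eta\}.$$
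Declare $j$ light if $|N(j,S)|\le a/m$ for some $S\in\mathcal S$, and let $S_j$ be such a set. Otherwise $j$ is heavy. This gives (a).

For (b), suppose that $i,j$ are heavy, $d_{\mathcal G}(q_i,q_j)\le\eta$ and $d(q_i,q_j)>5\eta$. Take $S=S_{ij}$. By the triangle inequality, every pair $(u,v)\in N(i,S)\times N(j,S)$ satisfies
$$d_{\mathcal G}(q_u,q_v)\le3\eta\qquad\text{and}\qquad q_u(S)-q_v(S)>5\eta-2\eta=3\eta.$$
Since $i$ and $j$ are heavy, there are more than $(a/m)^2$ such pairs. This contradicts the stopping condition. ∎

### B.2 Proof of Lemma 2.2

Start with $\mathcal G=\emptyset$ and the empty graph on $A$. Scan the pairs $\{i,j\}$ in nonincreasing order of $d(q_i,q_j)$. Whenever $d(q_i,q_j)>(2s-1)d_{\mathcal G}(q_i,q_j)$, add $S_{ij}$ to $\mathcal G$ and the edge $\{i,j\}$ to the graph. The required inequality holds for a pair once it has been scanned, and it is preserved afterwards.

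Suppose that the graph has a cycle of length at most $2s$, and let $\{i,j\}$ be its earliest edge. The function $u\mapsto q_u(S_{ij})$ changes by $d(q_i,q_j)$ along the rest of the cycle. Hence one of the remaining edges $\{u,v\}$ satisfies
$$|q_u(S_{ij})-q_v(S_{ij})|\ge\frac{d(q_i,q_j)}{2s-1}\ge\frac{d(q_u,q_v)}{2s-1}.$$
That pair was scanned after $S_{ij}$ entered $\mathcal G$, so it would not have been added. Thus there is no such cycle.

Let $a=|A|$. If the graph had more than $a(a^{1/s}+1)$ edges, repeatedly deleting vertices of degree at most $a^{1/s}+1$ would leave a nonempty subgraph whose degrees all exceed this value. In it, more than $a$ non-backtracking paths of length $s$ leave any given vertex. Their endpoints are distinct, which is impossible. Therefore $|\mathcal G|\le2a^{1+1/s}$. ∎

## C Proofs of Section 2

We use the following observation. Suppose that all sets of a family $\mathcal F$ are estimated within $\tau$, and that $\hat\imath$ minimizes $d_{\mathcal F}(q_i,\hat p)$ over a set of indices containing $j$. Then
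$$d_{\mathcal F}(q_{\hat\imath},q_j)\le2d_{\mathcal F}(q_j,\hat p)\le2d(p,q_j)+2\tau.\tag{2}$$

### C.1 Guarantees on Screen

**Lemma C.1.** *Let $b\ge2$ and $R\le1$. Screen$(A,b,R)$ uses $O((|A|+b^4)\log b/(\varepsilon^2R^2))$ users and returns a set with $|A'|\le3|A|/b$. If $i^*\in A$ and $\mathrm{OPT}\le R$, then with probability at least $1-2/b$, either $i^*\in A'$ or a representative $c$ with $d(p,q_c)\le12R$ is returned.*

*Proof.* Let $a=|A|\ge1$. At most $a+b^4$ sets are queried, so the cost follows from (1). Since $\sum_j|N_j|\le a^2/b^2$, at most $a/b$ indices are popular. Hence $|A'|\le3a/b$.

Consider two events:

- all sets of $\mathcal G$ are estimated accurately, and so is $S_{i^*}$ if $i^*$ is light;
- at most $a/b$ light indices $j$ have an inaccurate estimate of $S_j$.

The first fails with probability at most $(b^4+1)b^{-5}$. By Markov's inequality, the second fails with probability at most $b^{-4}$. The sum is at most $2/b$. Assume that both events hold. Then $i^*$ passes, and there are three cases.

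*If $i^*$ is heavy*, a representative $c$ is returned. Both indices pass, so $d_{\mathcal G}(q_c,q_{i^*})\le2.2R=\eta$. Lemma 2.1(b) gives $d(p,q_c)\le R+11R$.

*If $i^*$ is light and popular*, then $i^*\in A'$ by definition.

*If $i^*$ is light and not popular*, consider a light index $j$ that passes and whose set $S_j$ is estimated accurately. On $\mathcal G\cup\{S_j\}$, both $q_j$ and $q_{i^*}$ are within $1.1R$ of $\hat p$. Hence $i^*\in N_j$, which holds for at most $a/b$ indices $j$. In total, at most $2a/b$ light indices pass. All of them, including $i^*$, enter $A'$. ∎

### C.2 Guarantees on Select

**Lemma C.2.** *Let $r,s$ be as in Theorem 2.3 and let $R\le1$. Select$(r,s,R)$ uses $O(kL_{r-1}(H)/(\varepsilon^2R^2))$ users. If $\mathrm{OPT}\le10R/s$, its output is within $41R$ of $p$ with probability at least $4/5$.*

*Proof.* Step 1 of the algorithm does not change $L_{r-1}(H)$. After it, $r\ge2$, $h_1>1$, and $h_{t+1}=2^{h_t}$ for $1\le t\le r-2$. Thus $h_t\ge2^{t-1}$ for $t\ge1$, and $r\le2+\log_2H$. The range of $s$ gives
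$$H^9\le(10+\lg k)^{18}(\lg k)^9k^{9/10}\lesssim k.\tag{3}$$

*Cost.* We count in units of $1/(\varepsilon^2R^2)$. With $b_t=30h_t^2$, we have $\log b_t\lesssim h_{t-1}$ and $|A_{t+1}|\le3k/b_t\le k/h_t^2$. By Lemma C.1 and (3), the screening rounds cost at most a constant times
$$kh_0+\sum_{t=2}^{r-1}\frac{k}{h_{t-1}}+rH^8\lg H\;\lesssim\;kh_0=kL_{r-1}(H).$$
In the last round, $|A_r|\le k/H^2$ and $|\mathcal F|\le2|A_r|k^{1/s}+r(|A_r|+r)$. Its cost is at most a constant times
$$|\mathcal F|\,s^2\lg k\le H\big((2+r)|A_r|+r^2\big)\lesssim k.$$

*Accuracy.* We have $\mathrm{OPT}\le R$ and $\sum_t2/b_t\le\frac1{15}\sum_{t\ge1}4^{1-t}<\frac1{10}$. Apply Lemma C.1 in each round, conditionally on the past. With probability at least $9/10$, either $i^*\in A_r$ or some $c\in W$ satisfies $d(p,q_c)\le12R$. Since $|\mathcal F|\le k^2$, all estimates of the last round are within $\tau=R/(4s)$ with probability at least $9/10$. Assume both events.

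On all pairs in $A_r\cup W$ we have $d\le(2s-1)d_{\mathcal F}$, and $d=d_{\mathcal F}$ when one member lies in $W$. If $i^*\in A_r$, then (2) gives
$$d(p,q_{\hat\imath})\le(4s-1)\mathrm{OPT}+(4s-2)\tau\le41R.$$
Otherwise, (2) with $j=c$ gives $d(p,q_{\hat\imath})\le3d(p,q_c)+2\tau\le37R$. ∎

### C.3 Proof of Theorem 2.3

The copies run in parallel on disjoint groups of users, so the protocol is private and takes at most $r$ rounds. The number of users follows from Lemma C.2 and
$$\sum_{\ell\ge0}(6/5)^{-2\ell}\lceil6\ln(2^{\ell+1}/\delta)\rceil\lesssim\log(1/\delta).$$

If $s\,\mathrm{OPT}/10>R_{\bar\ell}$, then $10s\,\mathrm{OPT}>1$ and any output is correct. Otherwise, let $\ell^*$ be the first scale with $R_{\ell^*}\ge s\,\mathrm{OPT}/10$. At a scale $\ell\ge\ell^*$, each copy is within $41R_\ell$ of $p$ with probability at least $4/5$. By Hoeffding's inequality, more than half of the copies are, except with probability $\delta2^{-\ell-1}$. With probability at least $1-\delta$, this holds at all scales $\ell\ge\ell^*$.

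On that event, $i^*$ is compatible with all these scales, because $\mathrm{OPT}\le R_\ell$. Hence $\ell(\hat\imath)\le\ell^*$, and $\hat\imath$ is compatible with scale $\ell^*$. Two majorities intersect, so some output at that scale is within $42R_{\ell^*}$ of $q_{\hat\imath}$ and within $41R_{\ell^*}$ of $p$. Therefore
$$d(p,q_{\hat\imath})\le83R_{\ell^*}\le\max\Big\{\alpha,\ 83\cdot\frac65\cdot\frac{s\,\mathrm{OPT}}{10}\Big\}\le10s\,\mathrm{OPT}+\alpha.$$

For the last statement, let $M\ge2$ and $x,y\ge1$. If $x\le My$, then $\lg x\le(1+\log_2M)\lg y\le M\lg y$, and so $L_j(x)\le ML_j(y)$ for every $j$. Apply this with $j=r-2$ and $x=\lg H$. We have $\lg H\lesssim L_1(k)$ when $s=10$, and $\lg H\lesssim L_2(k)$ when $s=10+\lfloor\lg k\rfloor$. ∎

### C.4 Proof of Theorem 2.4

**(a)** Query the family $\mathcal G$ of Lemma 2.2 for $A=[k]$, with accuracy $\tau=\alpha/(4s)$ and risk $\delta/k^2$. Return a minimizer of $d_{\mathcal G}(q_i,\hat p)$. With probability at least $1-\delta$, (2) gives
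$$d(p,q_{\hat\imath})\le\mathrm{OPT}+(2s-1)(2\,\mathrm{OPT}+2\tau)\le(4s-1)\mathrm{OPT}+\alpha.$$
The cost follows from (1).

**(b)** Remove the points of $\mathcal X$ at which all $q_i$ vanish. Let $E$ be the span of the $q_i$, of dimension $D\le k$. We use the theorem of Lewis (1978) for subspaces of $\ell_1$: there exist a probability vector $\mu$ and a map $\phi:\mathcal X\to\mathbb R^D$ such that
$$\|\phi(x)\|_2^2=D\ \text{ for all }x,\qquad\mathbb E_\mu[\phi\phi^\top]=I,\qquad E=\{\mu\cdot\langle a,\phi\rangle:a\in\mathbb R^D\}.$$
Put $m_i=\mathbb E_{q_i}\phi$. If $q_i-q_j=\mu\cdot\langle a,\phi\rangle$, then $m_i-m_j=a$. Consequently
$$2d(q_i,q_j)=\mathbb E_\mu|\langle a,\phi\rangle|\le\|m_i-m_j\|_2.$$

Draw independent public vectors $g_u\sim\mathcal N(0,I_D)$. User $u$ sends $Y_u$, the sign of $\langle g_u,\phi(X_u)\rangle$ flipped with probability $1/(1+e^\varepsilon)$. For $v\ne0$ we have $\mathbb E[g_u\operatorname{sign}\langle g_u,v\rangle]=\sqrt{2/\pi}\,v/\|v\|_2$. Hence
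$$V_u=\sqrt{\pi D/2}\,\coth(\varepsilon/2)\,Y_ug_u$$
has mean $m_{i^*}$.

For a unit vector $v$, we have $|\langle v,V_u\rangle|\le(4\sqrt k/\varepsilon)|\langle v,g_u\rangle|$. Thus $\langle v,V_u-m_{i^*}\rangle$ is centered and sub-Gaussian with variance proxy $O(k/\varepsilon^2)$. Let $\mathcal U$ be the set of normalized nonzero differences $m_i-m_j$. If it is empty, all hypotheses coincide. Otherwise, with the stated number of users, a union bound shows that the average $\bar V$ satisfies
$$\max_{v\in\mathcal U}|\langle v,\bar V-m_{i^*}\rangle|\le\alpha$$
with probability at least $1-\delta$. Return the index $i$ minimizing $\max_{v\in\mathcal U}|\langle v,\bar V-m_i\rangle|$. Then $\|m_{\hat\imath}-m_{i^*}\|_2\le2\alpha$, so $d(p,q_{\hat\imath})\le\alpha$. ∎

## D Proofs of Section 3

### D.1 Proof of Theorem 3.1

**Step 1: reference and alternative instances.** Let $\mathcal X=\{-1,1\}^k$, $\theta=5\alpha\le1/2$ and $q_i(x)=2^{-k}(1+\theta x_i)$. Distinct hypotheses are at distance $\theta/2>2\alpha$. Rounding the output to the nearest hypothesis gives an index $\hat\imath$ with $\mathbb P_i(\hat\imath=i)\ge2/3$, where $\mathbb P_i$ is the law under $p=q_i$. Let $\mathbb P_0$ be the law when $p$ is uniform, and set
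$$B=12\theta^2\varepsilon^2n/k.$$

**Step 2: likelihood ratios.** Given $Z_0$ and the samples, the probability of a transcript of $t$ rounds is a product of $n$ factors, the $u$-th of which involves no sample other than $X_u$. Under $\mathbb P_0$, the samples are therefore independent given $Z_t$. Privacy passes to prefixes of the transcript by summation, so the conditional density $f_{t,u}$ of $X_u$ with respect to the uniform law takes values in $[e^{-\varepsilon},e^\varepsilon]$.

Define $c_{t,u,i}=\mathbb E_0[X_{u,i}\mid Z_t]$. The coordinates are orthonormal under the uniform law, so Bessel's inequality applied to $f_{t,u}-1$ gives
$$\sum_{i=1}^kc_{t,u,i}^2\le(e^\varepsilon-1)^2\le3\varepsilon^2.\tag{4}$$
The likelihood ratio of $Z_t$ between $\mathbb P_i$ and $\mathbb P_0$ is
$$\rho_{t,i}=\mathbb E_0\Big[\prod_u(1+\theta X_{u,i})\,\Big|\,Z_t\Big]=\prod_u(1+\theta c_{t,u,i}),\qquad\rho_{0,i}=1.$$

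We have $\mathbb E_0c_{r,u,i}=0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. By (4), the divergences $-\mathbb E_0\ln\rho_{r,i}$ average at most $B/4$ over $i$. Pinsker's and Jensen's inequalities give $2/3\le1/k+\sqrt{B/8}$. Hence
$$B\ge2/9.\tag{5}$$

**Step 3: the effect of one round.** Define
$$I_{t,i}=4\theta^2\sum_u\operatorname{Var}_0(c_{t,u,i}\mid Z_{t-1}).$$
This is a function of $Z_{t-1}$, and (4) implies $\frac1k\sum_i\mathbb E_0I_{t,i}\le B$.

Under $\mathbb P_0$ and given $Z_{t-1}$, the messages of round $t$ are independent. The variable $c_{t,u,i}$ depends on them only through the message of user $u$, and it has conditional mean $c_{t-1,u,i}$. Therefore
$$\mathbb E_i\Big[\frac{\rho_{t,i}}{\rho_{t-1,i}}\,\Big|\,Z_{t-1}\Big]
=\mathbb E_0\Big[\frac{\rho_{t,i}^2}{\rho_{t-1,i}^2}\,\Big|\,Z_{t-1}\Big]
=\prod_u\Big(1+\frac{\theta^2\operatorname{Var}_0(c_{t,u,i}\mid Z_{t-1})}{(1+\theta c_{t-1,u,i})^2}\Big)\le e^{I_{t,i}}.$$

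Fix $\Lambda,\Lambda',J>0$. A change of measure and Markov's inequality give
$$\mathbb P_i(\rho_{t-1,i}\le\Lambda,\ I_{t,i}>J)\le\Lambda\,\mathbb E_0I_{t,i}/J.$$
Markov's inequality, conditionally on $Z_{t-1}$, gives
$$\mathbb P_i(I_{t,i}\le J,\ \rho_{t,i}/\rho_{t-1,i}>\Lambda'/\Lambda)\le\Lambda e^J/\Lambda'.$$
Adding these bounds and averaging over $i$, we obtain
$$\frac1k\sum_i\mathbb P_i(\rho_{t-1,i}\le\Lambda,\ \rho_{t,i}>\Lambda')\le\frac{\Lambda B}{J}+\frac{\Lambda e^J}{\Lambda'}.\tag{6}$$

**Step 4: iteration and conclusion.** Set $y_0=200(B+1)$ and $y_t=2^{y_{t-1}}$. Let $\Lambda_0=1$ and $\Lambda_t=\sqrt{y_t}$ for $t\ge1$. In round $t$, apply (6) with $\Lambda=\Lambda_{t-1}$, $\Lambda'=\Lambda_t$ and $J=y_{t-1}/10$.

The first term of (6) is at most $1/20$ for $t=1$. For $t\ge2$ it equals
$$10B/\sqrt{y_{t-1}}\le y_{t-2}2^{-y_{t-2}/2}\le1/y_{t-2}.$$
The second term is at most $\sqrt{y_{t-1}}\,e^{-y_{t-1}/5}\le1/y_{t-1}$. Also $\sum_{t\ge0}1/y_t\le1/100$. A union bound over the first round in which $\rho_{t,i}>\Lambda_t$ yields
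$$\frac1k\sum_i\mathbb P_i(\rho_{r,i}>\Lambda_r)\le0.07.$$
It follows that
$$\frac23\le\frac1k\sum_i\mathbb P_i(\hat\imath=i)\le0.07+\frac{\Lambda_r}k\sum_i\mathbb P_0(\hat\imath=i)=0.07+\frac{\Lambda_r}k.$$
Thus $k\le2\sqrt{y_r}\le y_r$. Taking $r$ logarithms and using (5) gives $L_r(k)\le y_0\le1100B$. Since $B=300\alpha^2\varepsilon^2n/k$, the theorem follows. ∎

### D.2 Proof of Corollary 3.2

For the upper bound in (a), take $s=10$ and $r=\log^*k+1$ in Theorem 2.3. For the lower bound, Theorem 3.1 gives $L_r(k)\le M/c$, and hence $\log^*k\le r+\log^*(M/c)$. Part (b) combines Theorem 3.1 with Theorem 2.4(b) when $r=1$, and with Theorem 2.3 for $s=10+\lfloor\lg k\rfloor$ when $r\ge2$. ∎

### D.3 Proof of Proposition 3.3

For all $D,g\ge3$, there is a $D$-regular graph of girth at least $g$ with at most $4D^g$ vertices (Erdős and Sachs, 1963). Take $T=20s$, any $D\ge T$ and $g=10T+1$. Let $k$ be the number of vertices, so that $D<k\le D^{202s}$. Write $|xy|$ for graph distance.

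Let $q_i$ be the law of the endpoint of a non-backtracking random walk from vertex $i$, whose length is uniform on $\{0,\dots,T-1\}$. Then $q_i(x)$ depends only on $|ix|$, decreases strictly up to $|ix|=T-1$, and vanishes afterwards. Hence
$$S_{vw}=\{x:|vx|<T,\ |vx|<|wx|\}.$$

Fix $v,w$ and put $\psi(i)=\mathbf 1\{|iv|<|iw|\}\,(1-|iv|/T)_+$. We claim that
$$|q_i(S_{vw})-\psi(i)|\le2/D.\tag{7}$$
If $|iv|\ge2T$, both terms vanish. Otherwise, exclude the first step from $i$ towards $v$, and also the first step towards $w$ if $|iw|<4T$. The excluded steps have total probability at most $2/D$. By the girth condition, every other walk increases its distance to $v$ at each step. It also increases its distance to $w$ at each step if $|iw|<4T$, and stays more than $3T$ away from $w$ if not. In both cases it ends in $S_{vw}$ with conditional probability $\psi(i)$. This proves (7).

Suppose that an edge $\{i,j\}$ has $\psi(i)-\psi(j)>1/T$. Then $|iv|<T$, $|iv|<|iw|$ and $|jw|\le|jv|\le T$. The four vertices lie within distance $2T$ of $v$, where the graph is a tree and graph distances are tree distances. In a tree, the function $x\mapsto|xv|-|xw|$ changes only along the path from $v$ to $w$, where it is strictly increasing. So at most one edge has this property. By (7), every other edge satisfies
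$$|q_i(S_{vw})-q_j(S_{vw})|\le1/T+4/D\le1/(4s).$$

Applying (7) with $(v,w)=(i,j)$ shows that every edge has $d(q_i,q_j)\ge1-4/D\ge1/2$. The family $\mathcal G$ must therefore separate each edge by at least $1/(4s-2)$, and each Scheffé set does so for at most one edge. Hence $|\mathcal G|\ge kD/2\ge\frac12k^{1+1/(202s)}$. ∎
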